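# The Exact Power of Metric-Rank Change-Point Tests under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ball detection function finds change-points in Banach spaces using only the ranks of the distances, and its theory assumes absolute regularity. We determine what any such rank procedure can achieve under strong mixing. We require the level to hold uniformly over stationary sequences whose mixing coefficients obey a given positive bound, which may decay arbitrarily fast. Power is computed for independent observations whose law changes from $\mu$ to $\nu$ at a uniformly distributed time, with no ties among the distances. If the space is infinite dimensional and an isometry between the supports carries $\mu$ to $\nu$, as for a location shift, then the power of every rank test is at most $e$ times its size. The best asymptotic power at level $\gamma$ is then exactly $\min(1,e\gamma)$. In all other cases it is one, as it always is under absolute regularity. In Hilbert space, every rank test that is consistent against changes in finitely dependent sequences also has false-alarm probability with upper limit at least $1/e$ on one fixed stationary sequence obeying the mixing bound.

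**Keywords:** Ball detection function; Change-point detection; Metric ranks; Power envelope; Strong mixing.

## 1 Introduction

A change-point test for a time series must distinguish a change in distribution from serial dependence. For curves and other random objects, many tests use only the order of the pairwise distances. This makes them robust to heavy tails and applicable in general spaces. It is therefore important to know how much dependence they can tolerate.

The graph-based scans of Chen and Zhang (2015) and Chu and Chen (2019) are of this type when built on nearest neighbors or minimum spanning trees. So is the Ball divergence of Pan et al. (2018). Wang et al. (2018) developed the latter into the Ball detection function, which allows dependent data in a Banach space, provided the sequence is absolutely regular. Recent methods for object-valued time series use kernels or Hilbert embeddings instead (Boniece, Horváth and Trapani, 2026; Zhang, Zhu and Shao, 2026).

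The natural weakening of absolute regularity is strong mixing. Limit theorems under strong mixing usually require a regular kernel (Dehling and Wendler, 2010) or an entropy bound (Andrews and Pollard, 1994; Scholze and Steland, 2024). Neither is automatic for distance ranks in infinite dimensions. On the negative side, Aaronson et al. (1996) showed that a bounded $U$-statistic can violate the law of large numbers along an ergodic sequence. Ryabko (2010) showed that equality in law of two B-processes cannot be tested consistently. The first result concerns one statistic, and neither assumes a known mixing rate. To our knowledge, no lower bound covers all rank procedures when the rate is known and fast.

We prove such a bound and show that it is exact. We consider tie-free changes between independent segments at an unknown time, and tests whose level is uniform over a mixing class. Our findings are as follows.

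1. In an infinite dimensional space, a rank test that is valid under strong mixing has power at most $e$ times its size against any change that preserves the internal geometry of the distribution. At level 5%, its power against a mean shift of any magnitude is below 13.6%.
2. The constant $e$ is asymptotically attained.
3. Every other change can be detected with power tending to one. So can every change in finite dimensions, or under absolute regularity.

The construction combines two classical ideas. Any ordering of the pairs of a finite set can be realized by slightly perturbing a regular simplex (see Bilu and Linial, 2005). Also, maximal correlation does not accumulate over independent coordinates, whereas total variation does (see Bradley, 2005). We use these facts to write a change-point into the distance ranks of a stationary, almost independent sequence.

Section 2 sets up the problem and states the lower bounds. Section 3 constructs tests that match them. Section 4 gives two examples and Section 5 concludes. The proofs are in the Appendix.

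## 2 Rank Tests in Dependent Sequences

### 2.1 Review of the Ball Detection Function

Let $(A,\|\cdot\|)$ be a separable real Banach space, with closed balls $\bar B(x,s)$, and let $Z_1,\dots,Z_T\in A$. For $M<L\le T$, let $C^1_{ij}$ and $C^2_{ij}$ be the fractions of $Z_1,\dots,Z_M$ and of $Z_{M+1},\dots,Z_L$ that lie in $\bar B(Z_i,\|Z_i-Z_j\|)$. The sample Ball detection function of Wang et al. (2018) is

$$V(M,L)=\frac{M(L-M)}{L^3}\sum_{i,j\le L}(C^1_{ij}-C^2_{ij})^2 .$$

Their hierarchical algorithm begins by comparing $\max_{M,L}V(M,L)$ with its moving block bootstrap distribution. The block length is at most $8(T/100)^{1/3}$.

**Definition 2.1.1.** The *rank data* of the sample are the indicators $I(\|Z_i-Z_j\|\le\|Z_u-Z_v\|)$ for $1\le i,j,u,v\le T$. A *rank test* is a function $\psi$ of the rank data with values in $[0,1]$, interpreted as the probability of declaring a change.

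The statistic $V$ is a function of the rank data. Calibrating it by permutation, or by a bootstrap with a prescribed block length, gives a rank test.

### 2.2 Size and Power under Mixing Conditions

For a strictly stationary sequence, consider the past $\sigma(Z_t:t\le0)$ and the future $\sigma(Z_t:t\ge l)$. We use three coefficients:

- $\alpha(l)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over past events $E$ and future events $F$.
- $\beta(l)$ is the total variation distance between the joint law of past and future and the product of their laws.
- $\rho(l)$ is the maximal correlation between square integrable functions of the past and of the future.

We have $\alpha(l)\le\min\{\beta(l),\rho(l)\}$. A sequence is *finitely dependent* if $\rho(l)=0$ for some $l$.

Throughout, $r(1)\ge r(2)\ge\cdots$ is a fixed sequence in $(0,1]$ tending to zero. Let $\mathcal P_\alpha$ and $\mathcal P_\beta$ be the classes of strictly stationary $A$-valued sequences with $\alpha\le r$ and with $\beta\le r$, respectively. Define

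$$\operatorname{size}_\alpha(\psi)=\sup_{\mathcal P_\alpha}E\psi,\qquad \operatorname{size}_\beta(\psi)=\sup_{\mathcal P_\beta}E\psi .$$

Under the alternative $P_M$, the observations are independent, with law $\mu$ up to time $M$ and law $\nu$ afterwards. Since $M$ is unknown, we define the power as

$$\pi_T(\psi)=\frac1{T-1}\sum_{M=1}^{T-1}E_M\psi .$$

Write $S_\mu$ and $S_\nu$ for the supports. The following assumption excludes ties.

**Assumption 2.1.** $\mu\ne\nu$, and $(\mu+\nu)\{y:\|y-x\|=s\}=0$ for all $x\in S_\mu\cup S_\nu$ and $s\ge0$.

**Definition 2.2.1.** The laws $\mu$ and $\nu$ are *congruent* if an isometry $\phi$ from $S_\mu$ onto $S_\nu$ carries $\mu$ to $\nu$.

### 2.3 A Lower Bound for All Rank Tests

**Theorem 2.3.1.** *Suppose that $\dim A=\infty$, that Assumption 2.1 holds, and that $\mu$ and $\nu$ are congruent. For every $T\ge2$ and $\delta>0$, there is a strictly stationary, finitely dependent sequence with $\rho\le r$ under which every rank test satisfies*

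$$E\psi\ge e^{-1}\pi_T(\psi)-\delta .$$

*Consequently,*

$$\pi_T(\psi)\le e\cdot\operatorname{size}_\alpha(\psi).$$

This is a finite-sample bound. It holds however far apart $\mu$ and $\nu$ are, and even if the test knows both. The loss is caused by the use of ranks: counting visits to a fixed set $E$ with $\mu(E)\ne\nu(E)$ gives, by Chebyshev's inequality, a test with $\operatorname{size}_\alpha\to0$ and power tending to one.

The null sequence in Theorem 2.3.1 depends on $T$, while the asymptotics of Wang et al. (2018) concern one fixed sequence. The obstruction persists in that setting.

Call tests $\psi_T$ *consistent* if they have the following property. Let $(Z'_t,Z''_t)$ be any strictly stationary, finitely dependent sequence of pairs such that $Z'_0$ and $Z''_0$ have different laws. Then the rejection probability on $Z'_1,\dots,Z'_M,Z''_{M+1},\dots,Z''_T$, averaged over $1\le M<T$, tends to one. These alternatives are absolutely regular and have ergodic stationary segments.

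**Theorem 2.3.2.** *Let $A$ be an infinite dimensional Hilbert space. For any consistent rank tests $\psi_T$, there is one strictly stationary sequence with $\rho\le r$ such that $\limsup_{T\to\infty}E\psi_T\ge1/e$.*

### 2.4 The Ball Detection Function under Strong Mixing

For the hierarchical test itself, the worst-case size tends to one.

**Theorem 2.4.1.** *Suppose that $\dim A=\infty$. There are strictly stationary sequences with $\rho\le r$, one for each $T$, under which $V(\lfloor T/2\rfloor,T)\ge T/5000$ with probability tending to one. On these sequences, the bootstrap test of Section 2.1 rejects at any fixed positive level with probability tending to one. This holds for every data-driven block length bounded by a deterministic sequence of order $o(T/\log T)$.*

## 3 Detection of Change-Points

### 3.1 Two Rank Statistics

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be two disjoint stretches of consecutive observations, the first preceding the second. Denote their empirical laws by $\hat\mu_X$ and $\hat\mu_Y$, and let $2\le K\le n$.

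The first statistic uses distances between the stretches. For $I\subset\{1,\dots,K\}$ and $s\in\{\|X_a-X_b\|:a<b\le K\}$, put

$$U=\bigcup_{i\in I}\bar B(X_i,s),\qquad U^+=\bigcup_{t\le n:\,X_t\in U}\bar B(X_t,s),$$

and define

$$W_{n,K}=\max_{I,s}\{\hat\mu_X(U)-\hat\mu_Y(U^+)\}.$$

The second statistic uses only distances within each stretch. Cut each stretch into $\lfloor n/m\rfloor$ blocks of length $m$, and record the vector of the $\binom m2$ distances in each block. Let $\hat F^X_m$ and $\hat F^Y_m$ be the empirical distribution functions of these vectors, and define

$$Q_{n,K}=\max_{2\le m\le K}\ \sup_x|\hat F^X_m(x)-\hat F^Y_m(x)| .$$

Both statistics are nonnegative functions of the rank data.

**Theorem 3.1.1.** *Consider one of the following cases:*

- *(a) $S=W$ and $\mathcal P=\mathcal P_\beta$;*
- *(b) $S=W$, $\mathcal P=\mathcal P_\alpha$ and $\dim A<\infty$;*
- *(c) $S=Q$ and $\mathcal P=\mathcal P_\alpha$.*

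*There are $K_n\to\infty$ and $\tau_n\to0$, depending only on $A$ and $r$, such that $P(S_{n,K_n}>\tau_n)\to0$ uniformly over $\mathcal P$ and over the positions of the stretches.*

*If the stretches are independent random samples from $\mu$ and $\nu$ satisfying Assumption 2.1, this probability tends to one, provided in case (c) that $\mu$ and $\nu$ are not congruent.*

### 3.2 A Counting Test

It remains to match Theorem 2.3.1. Strong mixing cannot prevent apparent changes in the rank data, but it makes their occurrences in separated segments nearly independent. We therefore look for exactly one apparent change. Let $n=\lfloor\sqrt T\rfloor$.

1. Cut the sample into $J$ consecutive segments of length $\lfloor T/J\rfloor$, discarding any remainder.
2. Delete the last $n$ observations of each segment.
3. In each shortened segment, compare the first $n$ and last $n$ observations by the test of Theorem 3.1.1(a). Flag the segment if that test rejects.
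4. Declare a change if exactly one segment is flagged.

**Theorem 3.2.1.** *There is a sequence $J_T\to\infty$, depending only on $A$ and $r$, for which the counting test satisfies $\limsup_T\operatorname{size}_\alpha\le1/e$. Its power tends to one for every pair satisfying Assumption 2.1.*

### 3.3 The Power Envelope

For $\gamma\in[0,1]$, let $\Pi_\alpha(\gamma)$ be the supremum of $\liminf_T\pi_T(\psi_T)$ over all rank tests with $\limsup_T\operatorname{size}_\alpha(\psi_T)\le\gamma$. Define $\Pi_\beta(\gamma)$ in the same way.

**Theorem 3.3.1.** *Under Assumption 2.1, $\Pi_\beta(\gamma)=1$ and*

$$\Pi_\alpha(\gamma)=\begin{cases}\min(1,e\gamma),&\text{if }\dim A=\infty\text{ and }\mu,\nu\text{ are congruent},\\[2pt] 1,&\text{otherwise.}\end{cases}$$

*Each envelope is attained by one sequence of rank tests that does not depend on $\mu$ or $\nu$.*

The answer does not depend on the rate $r$. Thus no positive strong mixing rate can replace absolute regularity in infinite dimensions, whichever rank statistic is used.

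## 4 Examples

### 4.1 Gaussian Curves

Let $A=L^2[0,1]$, and let $\mu\ne\nu$ be Gaussian with nonzero covariance operators. Assumption 2.1 follows by conditioning on all but one principal component.

The two laws are congruent exactly when their covariance operators have the same nonzero eigenvalues $\lambda_k$, counted with multiplicity. For sufficiency, match the means and the principal components. For necessity, note that for independent copies $X,X'$,

$$E\exp(-t\|X-X'\|^2)=\prod_k(1+4t\lambda_k)^{-1/2},$$

and this function determines the eigenvalues.

Hence, at any level below $1/e$, rank tests valid under strong mixing can detect a change with power tending to one exactly when the covariance spectrum changes. Changes in the mean or the eigenfunctions alone are subject to the bound $e\gamma$.

### 4.2 Directions

Wang et al. (2018) analyze wind directions on the circle. Arc length and chord length give the same rank data, so we may take $A=\mathbb R^2$. Distinct atomless laws on the circle satisfy Assumption 2.1. By Theorem 3.3.1, every change between such laws, including a rotation, remains detectable under strong mixing.

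## 5 Conclusion

For tie-free changes between independent segments, we found the exact power envelope of rank tests under strong mixing. In infinite dimensions and at levels below $1/e$, only a change in the internal geometry of the distribution can be detected with power tending to one. Absolute regularity removes this restriction, so it is essential to the rank-based approach of Wang et al. (2018).

The tests of Section 3 establish attainability and are not tuned for practice. The dimension used by our null sequences grows with $T$, and we have not minimized it. It would be useful to know the smallest dimension at which the bound $e\gamma$ takes effect.

## Appendix

We use four published results.

- **Kolmogorov and Rozanov (1960).** The maximal correlation between two jointly Gaussian families equals the supremum of the correlations between their finite linear combinations.
- **Csáki and Fischer (1963); see Bradley (2005).** If the $\sigma$-fields $\mathscr A_k\vee\mathscr B_k$, $k\ge1$, are independent, the maximal correlation between $\bigvee_k\mathscr A_k$ and $\bigvee_k\mathscr B_k$ is the supremum of those between $\mathscr A_k$ and $\mathscr B_k$.
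- **Dvoretzky (1961).** If $\dim A=\infty$, then for each $d$ there is a linear map $\iota_d:\mathbb R^d\to A$ with $|x|\le\|\iota_dx\|\le(1+1/d)|x|$, where $|\cdot|$ is the Euclidean norm.
- **Gromov (1999, Section $3\frac12$.5).** Two complete separable metric spaces with fully supported Borel probabilities are related by a measure-preserving isometry if and only if, for every $m$, the distance matrices of $m$ independent points have the same law.

### A.1 Writing an Array into the Distances

**Lemma A.1.** *Let $\dim A=\infty$, $T\ge2$ and $\theta=r(T)/(4T)$. Let $D=(D_{iu})_{i,u\in\mathbb Z}$ be a random symmetric array with entries in $[0,1]$ that vanish when $i=u$ or $|i-u|\ge T$. Suppose that its law is invariant under $(i,u)\mapsto(i+1,u+1)$, and that the blocks $(D_{iu})_{i,u\le0}$ and $(D_{iu})_{i,u\ge1}$ are independent.*

*Then for each $d$ there is a strictly stationary sequence $Z=Z^{[d]}$ in $A$, defined jointly with $D$, such that:*

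1. *$\rho\le r$, and $\rho(l)=0$ for $l\ge T$;*
2. *for $i\ne u$, $\|Z_i-Z_u\|^2\to2-2\theta D_{iu}$ in probability as $d\to\infty$;*
3. *$Z_t$ takes finitely many values, which are unit vectors if $A$ is a Hilbert space.*

*Proof.* The row sums of $\theta D$ are at most $r(T)/2$, so its operator norm on $\ell_2(\mathbb Z)$ is at most $r(T)/2\le1/2$. Hence $\Sigma=\mathrm{Id}+\theta D\succeq\frac12\mathrm{Id}$. Given $D$, let the $d$ coordinates of $(G_t)_{t\in\mathbb Z}$ be independent centered Gaussian sequences with covariance $\Sigma$. Unconditionally, $G$ is strictly stationary.

Fix $l\ge1$. Let $a$ and $b$ be finitely supported vectors indexed by $t\le0$ and $t\ge l$, respectively. Then

$$|a^\top\Sigma b|=\theta|a^\top Db|\le\tfrac12r(T)|a||b|\le r(T)\,(a^\top\Sigma a)^{1/2}(b^\top\Sigma b)^{1/2}.$$

The left side is zero if $l\ge T$. By Cauchy–Schwarz, the same correlation bound holds for linear combinations involving all $d$ coordinates. By the Kolmogorov–Rozanov theorem, the conditional maximal correlation of past and future given $D$ is at most $r(T)$, and it is zero for $l\ge T$.

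Now let $f$ and $g$ be square integrable functions of the past and the future of $G$. We have

$$\operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g\mid D)+\operatorname{Cov}\{E(f\mid D),E(g\mid D)\}.$$

The conditional law of the past depends only on $(D_{iu})_{i,u\le0}$, and that of the future only on $(D_{iu})_{i,u\ge1}$. So the second term vanishes. By Cauchy–Schwarz, the first is at most $r(T)(\operatorname{Var}f\operatorname{Var}g)^{1/2}$ in absolute value, and it is zero for $l\ge T$. Since $r$ is nonincreasing, $G$ satisfies property 1.

Round $G_t/|G_t|$ to a fixed finite $1/d$-net of the unit sphere, and apply $\iota_d$ to obtain $Z_t$. In Hilbert space take $\iota_d$ isometric. Property 1 passes to $Z$, and property 3 is clear. Given $D$, the average $d^{-1}\langle G_i,G_u\rangle$ has mean $\Sigma_{iu}$ and variance at most $2/d$. This gives property 2. ∎

### A.2 Proof of Theorem 2.3.1

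Let $\phi$ be the isometry of Definition 2.2.1. Take independent variables $X_t\sim\mu$ and $\varepsilon_t\sim\mathrm{Bernoulli}(1/(T-1))$, $t\in\mathbb Z$. We regard $\varepsilon_t=1$ as a break between times $t$ and $t+1$. Put $h(s)=1/(1+s)$, and for $i<u<i+T$ define

$$D_{iu}=D_{ui}=\begin{cases}h(\|X_i-X_u\|),&\text{if }\varepsilon_i=\dots=\varepsilon_{u-1}=0,\\ h(\|X_i-\phi(X_u)\|),&\text{otherwise.}\end{cases}$$

Set the other entries to zero. The law of $D$ is shift invariant. Its past block is a function of $(X_t,\varepsilon_t)_{t\le0}$ and its future block is a function of $(X_t,\varepsilon_t)_{t\ge1}$. Thus Lemma A.1 applies.

Let $E_M$ be the event that $\varepsilon_M$ is the only nonzero variable among $\varepsilon_1,\dots,\varepsilon_{T-1}$. These events are disjoint, and

$$P(E_M)=\frac1{T-1}\Big(1-\frac1{T-1}\Big)^{T-2}\ge\frac1{e(T-1)} .$$

On $E_M$, put $Y_t=X_t$ for $t\le M$ and $Y_t=\phi(X_t)$ for $t>M$. Given $E_M$, the sample $Y$ has law $P_M$. Because $\phi$ is an isometry,

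$$D_{iu}=h(\|Y_i-Y_u\|)\qquad\text{for all }1\le i<u\le T .$$

By Assumption 2.1, these distances are almost surely positive and distinct. Indeed, given two different pairs, choose an index that belongs to only one of them and condition on all other observations.

The function $2-2\theta h(s)$ is positive and strictly increasing. By property 2 of Lemma A.1, we can therefore choose $d$ so that, outside an event of probability at most $\delta$, the samples $Z$ and $Y$ have the same rank data on $\bigcup_ME_M$. For every rank test,

$$E\psi(Z)\ge\sum_MP(E_M)E_M\psi-\delta\ge e^{-1}\pi_T(\psi)-\delta .$$

Since $Z\in\mathcal P_\alpha$, letting $\delta\to0$ gives the second assertion. ∎

### A.3 Proof of Theorem 2.3.2

We use a diagonal construction, in the spirit of Ryabko (2010). Choose unit vectors $w_k$ and closed infinite dimensional subspaces $H_k$, all mutually orthogonal. Let $\mu_k$ and $\nu_k$ be uniform on two opposite quarter arcs of a unit circle centered at the origin of $H_k$. They are congruent and satisfy Assumption 2.1.

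Start with $Z^{(0)}\equiv0$ and $T_0=1$. Suppose we have $T_{k-1}$ and a stationary, finitely dependent sequence $Z^{(k-1)}$ with finitely many values, all in the span of the $w_j$ and $H_j$ with $j<k$. Choose $c_k\in(0,1/2)$ such that $2c_k$ is smaller than every nonzero distance between these values. Let $\eta^{(k)}_t$ be new independent Bernoulli variables with mean $p_k=2^{-k}/T_{k-1}$. For a sequence $y$ of unit vectors in $H_k$, define

$$\Phi(y)_t=\begin{cases}w_k+c_ky_t,&\text{if }\eta^{(k)}_t=1,\\ Z^{(k-1)}_t,&\text{otherwise.}\end{cases}$$

The distance from a new point to an old point $z$ is $(1+c_k^2+\|z\|^2)^{1/2}$, which does not depend on $y$. Distances between new points are $c_k\|y_i-y_u\|\le2c_k$, and so are smaller than all other nonzero distances. Hence the rank data of $\Phi(y)$ are determined by $\eta^{(k)}$, $Z^{(k-1)}$ and the rank data of $y$. It follows that

$$\tilde\psi_T(y)=E\,\psi_T(\Phi(y))$$

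is a rank test on $y$, the expectation being over $\eta^{(k)}$ and $Z^{(k-1)}$.

Apply $\Phi$ to independent iid sequences from $\mu_k$ and from $\nu_k$. The result is a stationary, finitely dependent pair of sequences with different marginal laws. By consistency, the power of $\tilde\psi_T$ against $(\mu_k,\nu_k)$ tends to one. Choose $T_k>T_{k-1}$ at which it is at least $1-1/k$.

Theorem 2.3.1 in $H_k$, together with property 3 of Lemma A.1, gives a stationary, finitely dependent sequence $\xi^{(k)}$ with finitely many values on the unit sphere, such that $\rho\le r$ and

$$E\tilde\psi_{T_k}(\xi^{(k)})\ge1/e-2/k .$$

Take $\xi^{(k)}$ independent of everything constructed so far, and put $Z^{(k)}=\Phi(\xi^{(k)})$. This completes the induction.

Since $\sum_kp_k<\infty$, each $Z^{(k)}_t$ is almost surely constant for large $k$. The limit $Z_t$ is a fixed function of $(\eta^{(k)}_t,\xi^{(k)}_t)_{k\ge1}$. So $Z$ is strictly stationary, and the Csáki–Fischer theorem gives $\rho\le r$. Finally, $Z$ and $Z^{(k)}$ differ at some time in $\{1,\dots,T_k\}$ with probability at most $T_k\sum_{j>k}p_j\le2^{-k}$. Therefore

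$$E\psi_{T_k}(Z)\ge1/e-2/k-2^{-k}. \qquad ∎$$

### A.4 Proof of Theorem 2.4.1

Apply Lemma A.1 to the deterministic array $D_{iu}=(1-|i-u|/T)_+$ for $i\ne u$. For large $d$, with probability at least $1-1/T$,

$$|i-u|<|i-v|\ \Longrightarrow\ \|Z_i-Z_u\|<\|Z_i-Z_v\|\qquad(1\le i,u,v\le T).$$

Let $M=\lfloor T/2\rfloor$, $i\le T/8$ and $T/4\le j\le3T/8$. On this event, the ball $\bar B(Z_i,\|Z_i-Z_j\|)$ contains $Z_i,\dots,Z_j$ and no later observation. Thus $C^1_{ij}\ge1/4$ and $C^2_{ij}=0$. There are $(1+o(1))T^2/64$ such pairs, so $V(M,T)\ge(1+o(1))T/4096$.

Now condition on the data, and let $b$ be the block length. Every ball used by a bootstrap statistic is one of the at most $T^2$ balls determined by the data. For such a ball $B$, let $m_B$ be the expected fraction of a resampled block that lies in $B$.

An interval $I$ of the resample contains at most $|I|/b$ complete blocks, which are independent. It has at most $\min(|I|,2b)\le(2b|I|)^{1/2}$ other observations. By Hoeffding's inequality, for $T\ge3$ the frequency of $B$ in $I$ differs from $m_B$ by at most

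$$(\sqrt2+\sqrt{3\log T})\sqrt{b/|I|}\le\sqrt{10\,b\log T/|I|},$$

except with probability $2T^{-6}$. Take a union bound over the at most $T^4$ pairs $(B,I)$. With probability at least $1-2T^{-2}$, every bootstrap value satisfies

$$V^*(M,L)\le\frac{M(L-M)}L\cdot10\,b\log T\,\{M^{-1/2}+(L-M)^{-1/2}\}^2\le20\,b\log T=o(T).$$

Hence the bootstrap $p$-value tends to zero in probability. ∎

### A.5 Proof of Theorem 3.1.1

Under $\mathcal P_\alpha$, the frequency of a fixed set among $n$ consecutive observations has variance at most

$$v_n=n^{-1}\Big\{1+2\sum_{l=1}^{n-1}r(l)\Big\}\to0 .$$

We also need a uniform bound over boxes, meaning products of intervals, which may be degenerate or unbounded. For a stationary $\mathbb R^q$-valued sequence with $\alpha\le r$, marginal law $\omega$ and empirical law $\hat\omega_n$,

$$E\sup_{B\text{ a box}}|\hat\omega_n(B)-\omega(B)|\le(2k)^{2q}\sqrt{v_n}+2q/k\qquad\text{for all }k\ge1. \tag{1}$$

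To see this, cut each axis at its marginal quantiles of orders $1/k,\dots,(k-1)/k$. This gives at most $2k-1$ pieces, each a point or an open interval of mass at most $1/k$. Every box lies between two boxes built from these pieces whose masses differ by at most $2q/k$. There are at most $(2k)^{2q}$ boxes of this kind, which proves (1). In particular, the left side of (1) tends to zero uniformly.

**Null behavior.** We first show that $e_n(K)=\sup ES_{n,K}\to0$ for each fixed $K$. The supremum is over $\mathcal P$ and the positions of the stretches.

(a) Since $U\subset U^+$, we have $W_{n,K}\le\max_U|\hat\mu_X(U)-\hat\mu_Y(U)|$. There are at most $2^KK^2$ sets $U$, all determined by $X_1,\dots,X_K$. Let $l=\lfloor\sqrt n\rfloor$, and delete the first $K+l$ observations of each stretch. The joint law of $(X_1,\dots,X_K)$ and the remaining observations is within $r(l)$ of the product law in total variation. Under the product law, the variance bound applies conditionally to each $U$. Hence

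$$EW_{n,K}\le2^{K+1}K^2\sqrt{v_{n-K-l}}+r(l)+2(K+l)/n\to0 .$$

(b) Identify $A$ with $\mathbb R^q$. By equivalence of norms, there is a constant $C_A\ge1$ with the following property. For each $s>0$, the space can be partitioned into boxes of diameter at most $s$ so that each ball of radius $s$ meets at most $C_A$ of them.

At most $KC_A$ of these boxes contain an observation $X_t\in U$, and each such box lies in $U^+$. Therefore

$$\hat\mu_X(U)-\hat\mu_Y(U^+)\le KC_A\sup_{B\text{ a box}}|\hat\mu_X(B)-\hat\mu_Y(B)| .$$

The same bound holds for $s=0$, since $U^+=U$ then has at most $K$ points. Now apply (1) to both stretches.

(c) For each $m$, the distance vectors of successive blocks form a stationary sequence with $\alpha\le r$. Their marginal law is the same in both stretches. Apply (1) with $q=\binom m2$.

In each case, choose $K_n\le n$ tending to infinity so slowly that $e_n(K_n)\to0$, and put $\tau_n=\sqrt{e_n(K_n)}+1/n$. Markov's inequality gives the first assertion.

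**Alternative behavior.** Since $\mu\ne\nu$, inner regularity gives a compact $F\subset S_\mu$ with $\mu(F)>\nu(F)$. Let $F^\eta$ denote its closed $\eta$-neighborhood, and fix $\eta>0$ with $c=\mu(F)-\nu(F^{3\eta})>0$.

An infinite iid sequence from $\mu$ is almost surely dense in $S_\mu$, and its terms are distinct by Assumption 2.1. So two of its terms have distance $s\in(0,\eta)$. By compactness, finitely many terms, each within $s$ of $F$, are the centers of balls of radius $s$ that cover $F$. With probability tending to one, all these indices are at most $K_n$. The corresponding sets satisfy $U\supset F$ and $U^+\subset F^{3\eta}$. Thus, with probability tending to one,

$$W_{n,K_n}\ge\hat\mu_X(F)-\hat\mu_Y(F^{3\eta}),$$

and the right side converges to $c$ in probability. This settles cases (a) and (b).

In case (c), Gromov's theorem gives an $m$ for which the distance vectors under $\mu$ and $\nu$ have different distribution functions. By the law of large numbers, $Q_{n,K_n}$ exceeds a positive constant with probability tending to one. ∎

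### A.6 Proof of Theorem 3.2.1

Let $\delta_n\to0$ be the uniform null rejection probability in Theorem 3.1.1(a). Choose $J=J_T\to\infty$ so slowly that $J^2r(n)$, $J\delta_n$ and $Jn/T$ all tend to zero.

Under $\mathcal P_\alpha$, each segment is flagged with the same probability $p$, by stationarity. The shortened segments are separated by gaps of length $n$. Hence each pattern of flags has probability within $Jr(n)$ of its value under independence. The probability of exactly one flag is therefore at most

$$Jp(1-p)^{J-1}+J^2r(n)\le(1-1/J)^{J-1}+J^2r(n)\to1/e .$$

Under $P_M$, for all but at most $3Jn+J$ values of $M$, the change lies between the two compared stretches of one segment. That segment is flagged with probability tending to one, uniformly over these $M$. Every other segment is iid, so the probability that any of them is flagged is at most $J\delta_n$. The power therefore tends to one. ∎

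### A.7 Proof of Theorem 3.3.1

Apply the tests of Theorem 3.1.1 to the first and last $n=\lfloor\sqrt T\rfloor$ observations. For all but $O(n)$ values of $M$, these are independent samples from $\mu$ and $\nu$. Case (a) gives $\Pi_\beta(\gamma)=1$, and case (b) gives $\Pi_\alpha(\gamma)=1$ when $\dim A<\infty$.

Suppose that $\dim A=\infty$. Reject if the test of case (c) rejects. Otherwise, reject with probability $\min(1,e\gamma)$ if the counting test declares a change.

By Theorems 3.1.1 and 3.2.1, the upper limit of $\operatorname{size}_\alpha$ is at most $\min(1,e\gamma)/e\le\gamma$. The power tends to one for noncongruent pairs, and its lower limit is at least $\min(1,e\gamma)$ for congruent pairs. Theorem 2.3.1 gives the matching upper bound. ∎
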